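# NONPARAMETRIC REGRESSION ON FRACTIONAL BROWNIAN MOTION WITH ARBITRARY ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\beta$-Hölder function $r$ is observed, with additive errors, along a fractional Brownian motion with known Hurst index $H$, at $n$ equidistant times of $[0,1]$. The errors are independent of the regressor and have second moments at most one, but are otherwise arbitrary. We estimate $r(b)-r(a)$ on the event that the local time $L$ is positive on $[a,b]$. The minimax rate is $\max(n^{-\beta/(2\beta+1)},n^{H-1/2})$ for $H<\frac12$ and $1/\log n$ for $H=\frac12$. For $H>\frac12$ no consistent estimator exists. When $\frac1{4\beta+2}<H\le\frac12$ we find the exact asymptotic minimax risk under truncated quadratic loss, in terms of $\int_a^b dy/L(y)$. In the same range, our estimator is asymptotically normal after a random scaling for all centered stationary ergodic errors of variance one, including normalized increments of Hermite processes of every order.

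*2020 Mathematics Subject Classification.* Primary 62G08, 60G22; Secondary 62C20, 60F05.

*Key words and phrases.* Regression model, fractional Brownian motion, arbitrary errors, long memory, local time, minimax risk.

## 1. Introduction

This paper is about the regression model

$$Y_j=r(X_j)+\varepsilon_j,\qquad X_j=B_{j/n},\qquad j=1,\dots,n. \tag{1.1}$$

The pairs $(X_j,Y_j)$ are observed and $r$ is unknown. Our hypotheses are these.

- $B$ is a standard fractional Brownian motion on $[0,1]$ with known Hurst index $H$.
- $r$ belongs to the Hölder ball $\Sigma$ of order $\beta>0$ and radius $A>0$. That is, with $k=\lceil\beta\rceil-1$, the functions $r,\dots,r^{(k)}$ are bounded by $A$, and $r^{(k)}$ is $(\beta-k)$-Hölder with constant $A$.
- $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$ belongs to the class $\mathcal E_n$ of all random vectors that are independent of $B$ and satisfy $\mathbf E\varepsilon_j^2\le1$ for every $j$.

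The errors may contain trends and breaks, their memory may be of any strength, and their unknown law may change with $n$. Since they need not be centered, $r$ is determined at best up to an additive constant. We therefore fix $a<b$ and estimate

$$\theta=r(b)-r(a).$$

Let $L$ be the local time of $B$ at time 1. We work on the event $\Omega_0$ below, on which we define $R$:

$$\Omega_0=\Big\{\min_{[a,b]}L>0\Big\},\qquad R=\int_a^b\frac{dy}{L(y)}. \tag{1.2}$$

Model (1.1) was studied by Sued, Torres and Tudor [18]. Their aim was to remove the martingale structure commonly imposed on the errors in nonparametric cointegration; see [11], [20] for that theory and [3], [21] for long memory errors. They took the errors to be normalized increments of a Hermite process, proved consistency of the kernel estimator, and considered asymptotic normality in the Gaussian case only. Random sampling times are treated in [17]. For independent or stationary designs, it is known that long memory can be harmless for the shape of $r$ even when it affects its level [5], [13].

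We ask whether any structure of the errors is needed at all. The kernel estimator needs some: under the trend $\varepsilon_j=j/n$, it estimates $r(x)$ plus the average time at which $B$ visits $x$. For the best estimator, the answer depends on $H$. With the explicit constant $\kappa_H$ of Section 2, put

$$\tau_n=\begin{cases}\kappa_H\,n^{1/2-H},&H<\frac12,\\ \pi^{-1}\log n,&H=\frac12,\end{cases}\qquad \delta_n=\max\big(n^{-\beta/(2\beta+1)},\tau_n^{-1}\big). \tag{1.3}$$

We prove the following.

- For $H\le\frac12$, the minimax rate in probability on $\Omega_0$ is $\delta_n$ (Theorems 3.9 and 5.4). When $H\le\frac1{4\beta+2}$, this is the classical rate for independent errors. For $H>\frac12$, consistent estimation is impossible (Theorem 5.5).
- For $\frac1{4\beta+2}<H\le\frac12$, the asymptotic minimax risk under truncated quadratic loss is that of an error $\tau_n^{-1}\sqrt R\,Z$, where $Z$ is standard normal and independent of $B$ (Theorem 5.3). If moreover $H<\frac12$, an asymptotically least favorable error is Gaussian, with the memory exponent of a fractional noise of index $\frac34+\frac H2$.
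- For $\frac1{4\beta+2}<H\le\frac12$, there are confidence intervals that are asymptotically valid on $\Omega_0$ uniformly over $\mathcal E_n$. There is also a normal limit for Hermite errors of every order and index (Theorem 4.1).
- If the errors may depend on the past of the regressor, with bounded conditional second moments, the rate is unchanged for $H<\frac12$. Uniform consistency is lost for $H=\frac12$ (Theorem 6.1).

The idea of using the randomness of the regressor against arbitrary errors is not new. It appears in [8] for linear regression with independent inputs, and in [12] for linear bandits. Under infill sampling, Datta and Stein [4] show that a linear slope between Gaussian processes with regular covariances is estimable when the regressor is less than half a derivative smoother than the error. For standard covariance families this condition is sharp, apart from the boundary case. Huang [10] gives minimax rates and identification results, the latter also for nonlinear effects, in related models of spatial confounding. Our threshold is the one that the half-derivative rule suggests for errors of smoothness zero. Here, however, the errors have no covariance structure, $r$ is nonparametric, and we settle the boundary case and the constant.

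Our estimator combines a randomized splitting of a Gaussian vector, as in [15], with integration by parts weights, as in [6]. Dividing these weights by a conditional local time makes the estimator exactly conditionally unbiased for a smoothed version of $\theta$.

Section 2 collects facts about the regressor. Section 3 constructs the estimator and gives its rate, Section 4 gives its limit law, and Section 5 proves optimality. Section 6 treats errors that depend on the past. Throughout, $n$ is large. The positive constants $c,C$ do not depend on $n$, $r$ or $\varepsilon$.

## 2. Preliminaries: Fractional Brownian Motion and Local Time

The process $B$ is centered and Gaussian, with $B_0=0$ and $\mathbf E(B_t-B_s)^2=|t-s|^{2H}$. We write $p_s$ for the $N(0,s^2)$ density and $\langle F\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F(\lambda)d\lambda$. For a finitely supported real sequence $v$, let

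$$\hat v(\lambda)=\sum_jv_je^{ij\lambda},\qquad D_l(v)=\sum_{j\in\mathbb Z}(v_{j+l}-v_j)^2=2\big\langle(1-\cos l\lambda)|\hat v|^2\big\rangle .$$

If $v$ is supported in $\{1,\dots,n\}$, the spectral representation of $B$ gives

$$\operatorname{Var}\sum_jv_jX_j=n^{-2H}\big\langle|\hat v-\hat v(0)|^2f\big\rangle, \tag{2.1}$$

where

$$f(\lambda)=\Gamma(2H+1)\sin(\pi H)\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-2H-1}.$$

On $[-\pi,\pi]$ we have $f\asymp|\lambda|^{-2H-1}$. The function $f$ is convex on $(0,2\pi)$ and symmetric about $\pi$, so it decreases on $(0,\pi]$. For $H=\frac12$ it equals $1/(4\sin^2(\lambda/2))$. The constant in (1.3) is

$$\kappa_H=\langle\sqrt f\,\rangle ,$$

which is finite exactly when $H<\frac12$.

The local time $L$ is the continuous, compactly supported function such that $\int_0^1F(B_t)dt=\int F(y)L(y)dy$ for all Borel $F\ge0$; see [7]. Its Fourier transform $\Phi(u)=\int_0^1e^{iuB_t}dt$ satisfies

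$$\mathbf E|\Phi(u)|^2\le\int_0^1\!\!\int_0^1e^{-u^2|t-s|^{2H}/2}\,ds\,dt\le C|u|^{-1/H}. \tag{2.2}$$

For $H<\frac12$, the function $\mathbf E|\Phi|$ is thus integrable, and we shall use Fourier inversion as in [2]. For $H=\frac12$ we use two classical facts instead: $\mathbf E\|L\|_\infty<\infty$ (see [1]), and almost surely $L>0$ on $(\min B,\max B)$ (see [16]).

**Lemma 2.1.** *If $H\le\frac12$, then $\mathbf P(\Omega_0)>0$.*

*Proof.* For $H=\frac12$ this follows from the last fact. Let $H<\frac12$ and $x>|a|+|b|$. Let $\Phi^k$ be defined like $\Phi$, for the path $B_t+x\sin(2\pi kt)$. Bound (2.2) holds for $\Phi^k$ with the same constant, so this path has a continuous local time $L^k$.

As $k\to\infty$, $\Phi^k(u)$ tends to $\Phi(u)$ times the characteristic function of the arcsine law $\nu$ on $[-x,x]$. By dominated convergence, $\mathbf E\|L^k-L*\nu\|_\infty\to0$. The event $\|B\|_\infty<x-|a|-|b|$ has positive probability, and on it $L*\nu\ge1/(\pi x)$ on $[a,b]$. Hence $\mathbf P(\min_{[a,b]}L^k>0)>0$ for some $k$. Smooth functions vanishing at 0 belong to the Cameron–Martin space of $B$, so the same holds for $L$. □

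**Lemma 2.2.** *Fix a centered, square integrable, stationary ergodic sequence with spectral measure $\mu$. For each $n$, let $(\xi_j)_{j\le n}$ have the law of its first $n$ terms. Let $(x_j)_{j\le n}$ be random weights such that $\max|x_j|$ is bounded in probability and $t\mapsto x_{\lceil nt\rceil}$ converges in $L^2[0,1]$, in probability, to a function $G$. Then, for every continuous $2\pi$-periodic $q$,*

$$\frac1n\Big\langle q\,\Big|\sum_{j=1}^nx_j\xi_je^{ij\lambda}\Big|^2\Big\rangle\to\int_0^1G^2dt\int q\,d\mu\quad\text{in probability.}$$

*Proof.* By trigonometric approximation, it suffices to show that for each $l\ge0$

$$\frac1n\sum_{j\le n-l}x_jx_{j+l}\xi_j\xi_{j+l}\to\mathbf E[\xi_1\xi_{1+l}]\int_0^1G^2dt .$$

The products $\xi_j\xi_{j+l}$ are identically distributed and integrable. Truncating them at a large level therefore causes an error that is small in probability, uniformly in $n$. After truncation, we may replace $x_jx_{j+l}$ by a random step function on a fixed fine partition that approximates $G^2$ in $L^1$. The ergodic theorem, applied on each interval of the partition, gives the limit. □

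## 3. The Estimator and its Consistency

In this section $H\le\frac12$. The symbols $O_P$ and $o_P$ are understood on $\Omega_0$ and uniformly in $(r,\varepsilon)\in\Sigma\times\mathcal E_n$. Thus $T=O_P(1)$ means

$$\lim_{x\to\infty}\limsup_n\sup_{r,\varepsilon}\mathbf P(|T|>x,\ \Omega_0)=0,$$

and $T=o_P(1)$ means that this upper limit in $n$ vanishes for every $x>0$.

### 3.1. The construction of the estimator

We choose a frequency cutoff $1/m$ and a bandwidth $h$ as follows.

| Case | Range of $H$ | $m$ | $h$ |
|---|---|---|---|
| I | $H\le\frac1{4\beta+2}$ | $1$ | $n^{-1/(2\beta+1)}$ |
| II | $\frac1{4\beta+2}<H<\frac12$ | $\log n$ | $n^{-1/(2\beta+1)}$ |
| III | $H=\frac12$ | $ne^{-\sqrt{\log n}}$ | $(m/n)^{1/2}$ |

Let $n_0=\lceil n/\log n\rceil$, $J=\{n_0,\dots,n\}$ and $N=|J|\sim n$. Put

$$\varphi(\lambda)=\Big(1-\frac1{\log n}\Big)n^{-H}\sqrt{f(\lambda)}\;1_{\{|\lambda|>1/m\}}.$$

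Let $U^*$ and $\zeta^*$ be the stationary sequences obtained by filtering one standard Gaussian white noise with the transfer functions $\varphi$ and $1_{\{|\lambda|>1/m\}}$. Set

$$\sigma^2=\mathbf E(U^*_0)^2=\langle\varphi^2\rangle,\qquad\gamma=\mathbf EU_0^*\zeta_0^*=\langle\varphi\rangle .$$

In all cases $\sigma\asymp(m/n)^H$ and $\sqrt N\gamma\asymp\tau_n$. In particular, $\sigma$ tends to zero faster than any power of $1/\log n$. In cases II and III we also have

$$\sqrt N\gamma\sim\tau_n,\qquad\sigma^2/h\to0,\qquad\tau_nh^\beta\to0. \tag{3.1}$$

**Lemma 3.1.** *The matrix $\operatorname{Cov}(X_j)_{j\in J}-\operatorname{Cov}(U_j^*)_{j\in J}$ is nonnegative definite for large $n$.*

*Proof.* Let $v$ be supported in $J$, and let $s^2$ be the variance in (2.1). The sequence $\alpha_j=(1-|j|/n_0)_+$ vanishes on $J$ and equals 1 at 0. Hence $\hat v(0)=\langle(\hat v(0)-\hat v)\hat\alpha\rangle$. Since $|\hat\alpha|\le\min(n_0,\pi^2/(n_0\lambda^2))$, we have $\langle\hat\alpha^2/f\rangle\le Cn_0^{-2H}$. The Cauchy–Schwarz inequality gives $|\hat v(0)|\le C(\log n)^Hs$. Consequently

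$$\langle|\hat v|^2\varphi^2\rangle^{1/2}\le\Big(1-\frac1{\log n}\Big)s+\sigma|\hat v(0)|\le s.\qquad\square$$

Let $M^*$ be a centered Gaussian vector with the covariance in Lemma 3.1, independent of $(U^*,\zeta^*)$. Then $M^*+U^*$ has the law of $X$ on $J$. Given the observed $(X_j)_{j\in J}$, we use an independent random seed to draw $(M_j,U_j,\zeta_j)_{j\in J}$ from the conditional law of $(M^*,U^*,\zeta^*)$ given $M^*+U^*=X$. Then

$$X_j=M_j+U_j\quad(j\in J),\qquad M,\ (U,\zeta),\ \varepsilon\ \text{ are independent.} \tag{3.2}$$

Since $\sigma\sqrt{\log n}\to0$, we have $\max_J|U_j|\to0$ in probability. It follows that

$$\mathbf E\big\|\mathbf E[W\mid M]-W\big\|\to0 \tag{3.3}$$

for every integrable function $W$ of $B$ with values in a separable Banach space. Indeed, $W$ is an $L^1$ limit of bounded continuous functions of finitely many $B_t$ with $t>0$, and $M_{\lceil nt\rceil}\to B_t$ in probability.

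Fix $K\in C_c^\infty(-1,1)$ with $\int K=1$ and $\int y^kK(y)dy=0$ for all integers $1\le k<\beta$. Write $K_h=h^{-1}K(\cdot/h)$, and define

$$\chi=1_{[a,b]}*K_h,\qquad L_n(y)=\frac1N\sum_{j\in J}p_\sigma(y-M_j),\qquad g=\frac{\chi}{L_n}.$$

The function $g$ is smooth, has compact support, and is determined by $M$. Our estimator is

$$\hat\theta_n=\frac1{N\gamma}\sum_{j\in J}w_jY_j,\qquad w_j=g(X_j)\zeta_j-\gamma g'(X_j). \tag{3.4}$$

Put $\theta_h=-\int\chi'r$. Since $-\chi'=K_h(\cdot-b)-K_h(\cdot-a)$, Taylor's formula gives

$$|\theta_h-\theta|\le Ch^\beta. \tag{3.5}$$

**Lemma 3.2.** *We have $\mathbf E[w_j\mid M]=0$ and $\sum_{J}\mathbf E[w_jr(X_j)\mid M]=N\gamma\theta_h$.*

*Proof.* We have $\mathbf E[\zeta_j\mid U_j]=\gamma U_j/\sigma^2$. Hence, for every bounded Borel $F$,

$$\mathbf E[w_jF(X_j)\mid M]=-\gamma\int\big(g(y)p_\sigma(y-M_j)\big)'F(y)\,dy .$$

For the first claim take $F=1$. For the second take $F=r$, sum over $j$, and use $gL_n=\chi$. □

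Write $g_j=g(M_j)$ for $j\in J$ and $g_j=0$ otherwise, and let $\tilde r_j=r(X_j)-r(M_j)$. Lemma 3.2 yields the decomposition

$$\sqrt N\gamma\,(\hat\theta_n-\theta_h)=T_1+T_2+T_3+T_4, \tag{3.6}$$

where, with sums over $J$,

$$T_1=\frac1{\sqrt N}\sum g_j\varepsilon_j\zeta_j,\qquad T_2=\frac1{\sqrt N}\sum g_jr(M_j)\zeta_j,$$

$$T_3=\frac1{\sqrt N}\sum(w_j-g_j\zeta_j)\big(\varepsilon_j+r(M_j)\big),\qquad T_4=\frac1{\sqrt N}\sum\big(w_j\tilde r_j-\mathbf E[w_j\tilde r_j\mid M]\big).$$

It is enough to bound conditional second moments. Indeed, if $\mathbf E[T^2\mid M]\le Q$ with $Q$ a function of $M$, then

$$\mathbf P(|T|>x,\ \Omega_0)\le\mathbf P(Q>y,\ \Omega_0)+y/x^2\qquad(x,y>0).$$

### 3.2. The asymptotic behavior of the weights

**Lemma 3.3.** *We have $\|L_n-L\|_\infty\to0$ and $\sigma\|L_n'\|_\infty\to0$ in probability.*

*Proof.* Suppose first that $H<\frac12$. The Fourier transform of $L_n$ is

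$$\Phi_n(u)=e^{-\sigma^2u^2/2}\frac1N\sum_Je^{iuM_j}=\mathbf E\Big[\frac1N\sum_Je^{iuX_j}\,\Big|\,M\Big].$$

The first expression shows that $\mathbf E|\Phi_n(u)-\Phi(u)|\to0$ for each $u$, and that $|\Phi_n(u)|\le e^{-\sigma^2u^2/2}$. The second gives

$$\mathbf E|\Phi_n(u)|^2\le\frac1{N^2}\sum_{j,k\in J}e^{-u^2|(j-k)/n|^{2H}/2}\le\frac1N+C|u|^{-1/H}.$$

Splitting the integral at $|u|=\sigma^{-1}\log n$, we get

$$\int_{|u|>x}\mathbf E|\Phi_n(u)|\,du\le Cx^{1-\frac1{2H}}+\frac{C\log n}{\sigma\sqrt N}+\frac C\sigma e^{-(\log n)^2/2}.$$

The last two terms tend to zero because $\sigma\ge cn^{-H}$. Together with (2.2) and Fourier inversion, this gives $\mathbf E\|L_n-L\|_\infty\to0$.

Now let $H=\frac12$ and $s=\sigma^3$. Since $\|L_n'\|_\infty\le C\sigma^{-2}$, we have $\|L_n-L_n*p_s\|_\infty\le C\sigma$. Moreover

$$\frac NnL_n*p_s=\mathbf E\Big[\frac1n\sum_Jp_s(\cdot-X_j)\,\Big|\,M\Big].$$

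Let $L^0$ be the local time at time $(n_0-1)/n$. Comparing the Riemann sum with its integral,

$$\mathbf E\Big\|\frac1n\sum_Jp_s(\cdot-X_j)-(L-L^0)*p_s\Big\|_\infty\le\|p_s'\|_\infty n^{-1/2}\le C\sigma^{-6}n^{-1/2}\to0 .$$

We have $\mathbf E\|L^0\|_\infty\to0$ by scaling, and $\mathbf E\|L*p_s-L\|_\infty\to0$ by dominated convergence. Thus $\mathbf E\|L_n-\mathbf E[L\mid M]\|_\infty\to0$, and (3.3) applies in $C_0(\mathbb R)$.

For the derivative, in both cases, note that $\sigma^2|p_\sigma''|\le Cp_{2\sigma}$ and

$$\frac1N\sum_Jp_{2\sigma}(\cdot-M_j)=L_n*p_{\sqrt3\sigma}\le\|L_n\|_\infty. \tag{3.7}$$

By Taylor's formula, for every $\eta>0$,

$$\sigma\|L_n'\|_\infty\le\eta^{-1}\|L_n(\cdot+\eta\sigma)-L_n\|_\infty+C\eta\|L_n\|_\infty .$$

The first term tends to zero in probability, as $L$ is uniformly continuous. Let $\eta\to0$. □

Define

$$Q_n=\sigma^2\|L_n\|_\infty\int g'(y)^2dy,\qquad R_n=\frac1N\sum_Jg_j^2 .$$

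On $\Omega_0$, let $G(t)=1/L(B_t)$ if $B_t\in[a,b]$, and $G(t)=0$ otherwise.

**Lemma 3.4.** *We have*

$$\|g\|_\infty=O_P(1),\qquad Q_n=O_P(\sigma^2/h)+o_P(1),\qquad\int_0^1\big(g_{\lceil nt\rceil}-G(t)\big)^2dt=o_P(1).$$

*In particular, $R_n=R+o_P(1)$.*

*Proof.* None of these variables depends on $r$ or $\varepsilon$. On $\Omega_0$, the function $L$ is bounded away from zero on a neighborhood of $[a,b]$. The function $\chi$ is bounded, is supported in $[a-h,b+h]$, and satisfies $\int\chi'^2\le C/h$. The first two claims follow from Lemma 3.3 and $g'=\chi'/L_n-\chi L_n'/L_n^2$.

For the third, we may pass to subsequences along which $\|L_n-L\|_\infty$ and $\max|U_j|$ tend to zero almost surely. On $\Omega_0$, we then have $g_{\lceil nt\rceil}\to G(t)$ boundedly for every $t>0$ with $B_t\notin\{a,b\}$, hence for almost every $t$. Finally, $\int_0^1G^2dt=R$ by the occupation formula. □

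### 3.3. The asymptotic behavior of $T_1$, $T_2$ and $T_3$

Introduce the seminorm

$$\|v\|_m^2=\operatorname{Var}\sum_jv_j\zeta_j^*=\big\langle|\hat v|^21_{\{|\lambda|>1/m\}}\big\rangle\le\sum_jv_j^2 .$$

By (3.2), conditionally on $(M,\varepsilon)$, the variable $T_1$ is exactly centered normal, with variance

$$\bar S_n^2=N^{-1}\|(g_j\varepsilon_j)\|_m^2,\qquad\text{and}\qquad\mathbf E[\bar S_n^2\mid M]\le R_n. \tag{3.8}$$

**Lemma 3.5.** *We have $\mathbf E[T_2^2\mid M]=N^{-1}\|(g_jr(M_j))\|_m^2=o_P(1)$.*

*Proof.* Let $v_j=g_jr(M_j)$ on $J$ and $v_j=0$ elsewhere, and let $k=\lceil2\pi m\rceil$. For $1/m<|\lambda|\le\pi$ we have $|\sum_{l=1}^k\cos l\lambda|\le\pi m\le k/2$. Therefore

$$\frac1n\|v\|_m^2\le\frac1{nk}\sum_{l=1}^kD_l(v)\le\sup_{0\le s\le k/n}\int_{\mathbb R}\big(v_{\lceil n(t+s)\rceil}-v_{\lceil nt\rceil}\big)^2dt .$$

By Lemma 3.4 and the equicontinuity of $\Sigma$, the $L^2(\mathbb R)$ distance between $v_{\lceil nt\rceil}$ and $G(t)r(B_t)1_{[0,1]}(t)$ is $o_P(1)$. As $r$ ranges over $\Sigma$, the latter functions form a relatively compact subset of $L^2(\mathbb R)$, by the Arzelà–Ascoli theorem. Translations are uniformly continuous on such a set, and $k/n\to0$. □

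Put $V_j=U_j/\sigma$ and $\psi=\varphi/\sigma$. For $j-k=l$, write

$$e_l=\mathbf E\zeta_j\zeta_k,\qquad c_l=\mathbf E\zeta_jV_k=\langle\psi\cos l\lambda\rangle,\qquad\rho_l=\mathbf EV_jV_k=\langle\psi^2\cos l\lambda\rangle .$$

Then $|c_l|\le c_0=\gamma/\sigma\le1$, and $\sum_{l\in\mathbb Z}c_l^2=1$ by Parseval's identity.

**Lemma 3.6.** *We have $\mathbf E[T_3^2\mid M]\le CQ_n$.*

*Proof.* Let $\mathbf E'$ denote expectation given $(M,\varepsilon)$. Put $y_j=\varepsilon_j+r(M_j)$ and $d_j=g(X_j)-g(M_j)$, so that $w_j-g_j\zeta_j=d_j\zeta_j-\gamma g'(X_j)$. Gaussian integration by parts gives

$$\mathbf E'(w_j-g_j\zeta_j)(w_k-g_k\zeta_k)=e_{j-k}\mathbf E'd_jd_k+\sigma^2c_{j-k}^2\mathbf E'g'(X_j)g'(X_k).$$

This is the covariance formula for divergences in [14, Section 1.3]. Both matrices $(e_{j-k})$ and $(c_{j-k}^2)$ have operator norm at most 1. Thus

$$\mathbf E'T_3^2\le\frac1N\sum_Jy_j^2\,\mathbf E'\big[d_j^2+\sigma^2g'(X_j)^2\big].$$

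We have $(g(x+u)-g(x))^2\le u\int_0^ug'(x+z)^2dz$ and $\int_{|z|}^\infty up_\sigma(u)du=\sigma^2p_\sigma(z)$. By Fubini's theorem, $\mathbf E'd_j^2\le\sigma^2\mathbf E'g'(X_j)^2$. Since $\mathbf E[y_j^2\mid M]\le(1+A)^2$, we conclude that

$$\mathbf E[T_3^2\mid M]\le2(1+A)^2\sigma^2\int g'^2L_n\le CQ_n.\qquad\square$$

### 3.4. The asymptotic behavior of $T_4$

The function $r$ need not be differentiable, so we need a covariance bound that involves no derivatives. Let $\|F\|$ denote the $L^2$ norm for the standard normal law.

**Lemma 3.7.** *For bounded Borel functions $F,\bar F$ and $j\ne k$ in $J$,*

$$\big|\operatorname{Cov}\big(\zeta_jF(V_j),\zeta_k\bar F(V_k)\big)\big|+c_0^2\big|\operatorname{Cov}\big(F(V_j),\bar F(V_k)\big)\big|\le\frac{C(\log n)^2}{|j-k|}\|F\|\|\bar F\| .$$

*Proof.* Let $l=|j-k|$. On $(1/m,\pi]$ the function $\psi$ decreases, and $\psi^2\asymp m(m\lambda)^{-2H-1}$. The second mean value theorem gives

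$$|e_l|\le C/l,\qquad|c_l|\le C\sqrt m/l,\qquad|\rho_l|\le Cm/l .$$

Also $mc_0^2\le C(\log n)^2$. In cases I and II this holds because $m\le\log n$, and in case III because $c_0\le Cm^{-1/2}\log n$.

Next let $s=\max(1/m,1/l)\le1$. On $(s,\pi s]$ we have $\psi^2\ge c/(ms^2)$, since $H\le\frac12$. Moreover $\int_s^{\pi s}(1\pm\cos l\lambda)d\lambda\ge(\pi-3)s$. As $1\pm\rho_l=\langle(1\pm\cos l\lambda)\psi^2\rangle$, it follows that $1-|\rho_l|\ge c\min(1,l/m)$. We use $|c_l|\le c_0$ and $|\rho_l|\le1$ for $l\le m$, and the decay bounds for $l>m$, to obtain

$$|e_l|+\frac{c_0|c_l|+c_0^2|\rho_l|}{1-|\rho_l|}\le\frac{C(\log n)^2}l. \tag{3.9}$$

By density in $L^4$, it now suffices to treat polynomials $F,\bar F$. We omit their arguments $V_j$ and $V_k$. Two integrations by parts give

$$\operatorname{Cov}(\zeta_jF,\zeta_k\bar F)=e_l\mathbf EF\bar F+c_0c_l\mathbf E[F''\bar F+F\bar F'']+c_l^2\mathbf EF'\bar F'+c_0^2\operatorname{Cov}(F',\bar F').$$

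Expand $F$ and $\bar F$ in the orthonormal Hermite polynomials $\mathsf H_p$. They satisfy $\mathsf H_p'=\sqrt p\,\mathsf H_{p-1}$ and $\mathbf E\,\mathsf H_p(V_j)\mathsf H_q(V_k)=\rho_l^p1_{\{p=q\}}$. Since $(p+1)x^p\le1/(1-x)$ for $0\le x<1$, we obtain

$$|\mathbf EF''\bar F|+|\mathbf EF\bar F''|+|\mathbf EF'\bar F'|\le\frac{5\|F\|\|\bar F\|}{1-|\rho_l|},\qquad|\operatorname{Cov}(F',\bar F')|\le\frac{2|\rho_l|\,\|F\|\|\bar F\|}{1-|\rho_l|}.$$

The same expansion gives $|\operatorname{Cov}(F,\bar F)|\le|\rho_l|\|F\|\|\bar F\|$. Now apply (3.9). □

**Proposition 3.8.** *We have $\mathbf E[T_4^2\mid M]\le o(1)\,(\|g\|_\infty^2+Q_n)$, where $o(1)$ is deterministic and uniform in $r$.*

*Proof.* Condition on $M$, and write $w_j\tilde r_j=\zeta_jF_j(V_j)-c_0\tilde F_j(V_j)$, where

$$F_j(V_j)=g(X_j)\tilde r_j,\qquad\tilde F_j(V_j)=\sigma g'(X_j)\tilde r_j .$$

Let $\beta'=\min(\beta,1)$, so that $|\tilde r_j|\le C\sigma^{\beta'}|V_j|^{\beta'}$. Both $\|F_j\|^2$ and $\mathbf E[\zeta_j^2F_j(V_j)^2\mid M]$ are at most $C\sigma^{2\beta'}\|g\|_\infty^2$. From $|u/\sigma|^{2\beta'}p_\sigma(u)\le Cp_{2\sigma}(u)$ and (3.7), we get $N^{-1}\sum_J\|\tilde F_j\|^2\le C\sigma^{2\beta'}Q_n$. Applying Lemma 3.7 to the two sums separately gives

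$$\mathbf E[T_4^2\mid M]\le C(\log n)^3\sigma^{2\beta'}\big(\|g\|_\infty^2+Q_n\big),$$

and $(\log n)^3\sigma^{2\beta'}\to0$. □

**Theorem 3.9.** *Let $H\le\frac12$ and $\beta>0$. Then $\hat\theta_n-\theta=O_P(\delta_n)$ on $\Omega_0$, uniformly over $r\in\Sigma$ and $\varepsilon\in\mathcal E_n$.*

*Proof.* By (3.8), Lemmas 3.4–3.6 and Proposition 3.8, the right side of (3.6) is $O_P(1+\sigma/\sqrt h)$. With (3.5), this gives

$$\hat\theta_n-\theta=O_P\Big(h^\beta+\frac1{\tau_n}+\frac{\sigma}{\tau_n\sqrt h}\Big).$$

In case I, the last term is of order $(nh)^{-1/2}=h^\beta=n^{-\beta/(2\beta+1)}$. In cases II and III, use (3.1). □

## 4. Asymptotic Normality

The normal law in (3.8) comes from the regressor, so no limit theorem for the errors is needed. Define the statistic

$$S_n=N^{-1/2}\|(g_jY_j)\|_m .$$

From now on, $Z$ is a standard normal variable independent of $B$.

**Theorem 4.1.** *Let $\frac1{4\beta+2}<H\le\frac12$.*

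*(i) There are standard normal variables $Z_n$, independent of $(M,\varepsilon)$, such that*

$$\tau_n(\hat\theta_n-\theta)=\bar S_nZ_n+o_P(1)=S_nZ_n+o_P(1). \tag{4.1}$$

*For all $z,\eta>0$,*

$$\limsup_n\sup_{r\in\Sigma,\ \varepsilon\in\mathcal E_n}\mathbf P\big(\tau_n|\hat\theta_n-\theta|>zS_n+\eta\,\big|\,\Omega_0\big)\le\mathbf P(|Z|>z).$$

*(ii) Suppose that $\varepsilon\in\mathcal E_n$ has the law of the first $n$ terms of a fixed centered stationary ergodic sequence of variance one. Then, under $\mathbf P(\,\cdot\mid\Omega_0)$,*

$$\frac{\tau_n}{\sqrt{R_n}}(\hat\theta_n-\theta)\to N(0,1)\quad\text{in distribution.}$$

*Proof.* (i) Put $Z_n=T_1/\bar S_n$ if $\bar S_n>0$, and $Z_n=V_n$ otherwise. Given $(M,\varepsilon)$, this variable is standard normal. By (3.1) and Lemma 3.4, we have $Q_n=o_P(1)$. Hence $T_2+T_3+T_4=o_P(1)$. Since $\bar S_n=O_P(1)$, the first equality in (4.1) follows from (3.1), (3.5) and (3.6). The second follows from Lemma 3.5 and

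$$|S_n-\bar S_n|\le N^{-1/2}\|(g_jr(M_j))\|_m+\|g\|_\infty\max_J|\tilde r_j|=o_P(1).$$

Now apply (3.3) to $W=1_{\Omega_0}$. As $Z_n$ is independent of $M$, its law given $\Omega_0$ tends to $N(0,1)$ in total variation, uniformly in $\varepsilon$. This gives the probability bound.

(ii) Apply Lemma 2.2 with $x_j=g_j1_{\Omega_0}$, using Lemma 3.4. The choice $q=1$ gives $\bar S_n^2\le R+o_P(1)$. Let $0\le q\le1$ be continuous and vanish near 0. Since $m\to\infty$, the same lemma gives $\bar S_n^2\ge R\int q\,d\mu-o_P(1)$. A centered ergodic sequence has $\mu(\{0\})=0$, so $\int q\,d\mu$ can be made arbitrarily close to 1. Thus $\bar S_n^2/R_n\to1$ in probability on $\Omega_0$, and (i) applies. □

**Example 4.2.** Let $X^{H_2}$ be a Hermite process of any order, with index $H_2\in(\frac12,1)$, independent of $B$. The errors of [18] are $\varepsilon_j=n^{H_2}(X^{H_2}_{(j+1)/n}-X^{H_2}_{j/n})$. By self-similarity, they have the law of the unit increments of $X^{H_2}$. These form an ergodic sequence, being the successive shifts of one functional of a white noise. Theorem 4.1(ii) therefore applies. The estimator, its rate and its limit law depend neither on the order nor on $H_2$.

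## 5. Optimality

In this section $\tilde\theta$ denotes an arbitrary, possibly randomized, estimator. The lower bounds hold even if it may use the whole path of $B$.

### 5.1. The least favorable errors

For $H\le\frac12$, define on $[-\pi,\pi]$

$$q=f^{-1/2}\quad\text{if }H<\tfrac12,\qquad q=\frac1n+|\lambda|-\frac{\lambda^2}{2\pi}\quad\text{if }H=\tfrac12,$$

and put $z_n=\langle1/q\rangle$. Then $z_n=\kappa_H$ in the first case and $z_n\sim\pi^{-1}\log n$ in the second. Let $\varepsilon^\circ$ be centered Gaussian and independent of $B$, with covariance matrix

$$\mathsf C_n=\big(z_n^{-1}\langle q^{-1}\cos((j-k)\lambda)\rangle\big)_{j,k\le n}.$$

The diagonal entries equal 1, so $\varepsilon^\circ\in\mathcal E_n$.

Let $u$ be a function with $u'\in C_c^\infty(\mathbb R)$, and write $u(X)=(u(X_j))_{1\le j\le n}$. Put $v_j=u(B_{j/n})$ for $0\le j\le n$ and $v_j=0$ for $j\le-n$ and $j\ge2n$. Interpolate linearly on the two remaining intervals. Then

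$$I_n(u)=z_n\langle q|\hat v|^2\rangle$$

is a nonnegative quadratic form in $u$. For $x\in\mathbb R^n$, Parseval's identity and the Cauchy–Schwarz inequality give $(\sum x_jv_j)^2\le I_n(u)\,x^\top\mathsf C_nx$. Hence

$$u(X)^\top\mathsf C_n^{-1}u(X)\le I_n(u). \tag{5.1}$$

**Lemma 5.1.** *We have $\tau_n^{-2}I_n(u)\to I(u):=\int u'(y)^2L(y)dy$ in probability.*

*Proof.* Constants may depend on $u$. Note that $I(u)=\int_0^1u'(B_t)^2dt$, and that

$$\mathbf ED_l(v)\le Cn\min\big(1,(l/n)^{2H}\big). \tag{5.2}$$

Suppose first that $H<\frac12$. We must show that $n^{2H-1}\langle q|\hat v|^2\rangle\to\kappa_HI(u)$. On the band $1/l\le|\lambda|\le2/l$ we have $1-\cos l\lambda\ge c$ and $q\le Cl^{-H-1/2}$. By (5.2), the expected contribution of this band is at most $Cl^{H-1/2}$. Summing over dyadic $l$, the expected contribution of $\{|\lambda|\le\eta\}$ is at most $C\eta^{1/2-H}$.

For the other frequencies, let $\xi_j=n^H(X_j-X_{j-1})$, with $X_0=0$. This is a fractional Gaussian noise. It is ergodic, with spectral measure $|1-e^{i\lambda}|^2f\,d\lambda/2\pi$. Taylor's formula gives

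$$n^H(v_j-v_{j-1})=u'(X_{j-1})\xi_j1_{\{1\le j\le n\}}+\Delta_j,\qquad\mathbf E\sum_j\Delta_j^2\le Cn^{1-2H}=o(n).$$

Let $0\le\omega\le1$ be continuous, vanish near 0, and equal 1 for $\eta\le|\lambda|\le\pi$. Lemma 2.2, with the test function $\omega q/|1-e^{i\lambda}|^2$, gives

$$n^{2H-1}\langle\omega q|\hat v|^2\rangle\to\langle\omega\sqrt f\,\rangle I(u).$$

Letting $\eta\to0$ proves the claim.

Now let $H=\frac12$. The Fourier series $|\lambda|-\lambda^2/(2\pi)=\frac2\pi\sum_{l\ge1}l^{-2}(1-\cos l\lambda)$ gives

$$\langle q|\hat v|^2\rangle=\frac1n\sum_jv_j^2+\frac1\pi\sum_{l\ge1}\frac{D_l(v)}{l^2}.$$

The first term and the sum over $l>n$ have bounded expectation. For $l\le n$ we claim that

$$\mathbf E\big|D_l(v)/l-I(u)\big|\le C\sqrt{l/n}. \tag{5.3}$$

The indices $j\notin[0,n-l]$ contribute at most $Cl^2/n$ to $\mathbf ED_l(v)$. For each other index, replacing $(v_{j+l}-v_j)^2$ by $u'(X_j)^2(X_{j+l}-X_j)^2$ costs at most $C(l/n)^{3/2}$ in $L^1$. The variables $u'(X_j)^2[(X_{j+l}-X_j)^2-l/n]$ are orthogonal at lags of at least $l$, so their sum has $L^2$ norm at most $Cl\sqrt{l/n}$. Finally, $n^{-1}\sum_{j=0}^{n-l}u'(X_j)^2$ is within $C(l/n+n^{-1/2})$ of $I(u)$ in $L^1$. This proves (5.3).

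Summing over $l$, we find that $\langle q|\hat v|^2\rangle-\pi^{-1}I(u)\log n$ is bounded in $L^1$. Since $z_n\sim\tau_n=\pi^{-1}\log n$, the lemma follows. □

### 5.2. The minimax risk

Fix $\ell_0>0$ and let $\ell(x)=\min(x^2,\ell_0)$. The function $\Psi(s)=\mathbf E\ell(\sqrt sZ)$ is bounded, continuous, increasing and concave on $[0,\infty)$. Define

$$\mathcal R_n=\inf_{\tilde\theta}\ \sup_{r\in\Sigma,\ \varepsilon\in\mathcal E_n}\mathbf E\big[\ell\big(\tau_n(\tilde\theta-\theta)\big)\,\big|\,\Omega_0\big].$$

**Proposition 5.2.** *For $H\le\frac12$ and $\beta>0$, we have $\liminf_n\mathcal R_n\ge\mathbf E[\Psi(R)\mid\Omega_0]$.*

*Proof.* Choose functions $u_1,u_2,\dots$ whose derivatives lie in $C_c^\infty(a,b)$ and span a dense subspace of $L^2[a,b]$. Fix $d$, and write $u_t=\sum_{k\le d}t_ku_k$ for $t\in\mathbb R^d$. Take the errors $\varepsilon^\circ$ and $r=\tau_n^{-1}u_t$, where the $t_k$ have independent $N(0,d)$ priors. Since $\tau_n\to\infty$, the prior probability of $\Sigma$ tends to one. As $\ell$ is bounded, $\mathcal R_n$ is at least the Bayes risk minus $o(1)$.

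Given $B$, this is a Gaussian linear model. The posterior law of $\tau_n\theta=\int_a^bu_t'$ is normal, with variance

$$\sup_{t\in\mathbb R^d}\Big\{2\int_a^bu_t'-\tau_n^{-2}u_t(X)^\top\mathsf C_n^{-1}u_t(X)-\frac{|t|^2}d\Big\}.$$

Under a normal law, the expected loss is smallest at the mean. So the posterior risk is at least $\Psi$ of this variance. By (5.1), replacing the middle term by $\tau_n^{-2}I_n(u_t)$ can only decrease the supremum. By Lemma 5.1 and polarization, the resulting quantity converges in probability to

$$R^{(d)}=\sup_{t\in\mathbb R^d}\Big\{\int_a^b\big(2u_t'-(u_t')^2L\big)dy-\frac{|t|^2}d\Big\}.$$

Thus $\liminf\mathcal R_n\ge\mathbf E[\Psi(R^{(d)})\mid\Omega_0]$. On $\Omega_0$, as $d\to\infty$,

$$R^{(d)}\uparrow\sup_{w\in L^2[a,b]}\int_a^b(2w-w^2L)\,dy=R .$$

Monotone convergence completes the proof. □

**Theorem 5.3.** *Let $\frac1{4\beta+2}<H\le\frac12$. Then*

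$$\lim_{n\to\infty}\mathcal R_n=\mathbf E\bigg[\ell\bigg(Z\Big(\int_a^b\frac{dy}{L(y)}\Big)^{1/2}\bigg)\,\bigg|\,\Omega_0\bigg].$$

*The estimator (3.4) attains this limit for every $\ell_0$.*

*Proof.* By Proposition 5.2, only the upper bound remains. Let $W_n=\mathbf P(\Omega_0\mid M)$. We use (4.1) and (3.3), and then Jensen's inequality with (3.8). Uniformly in $(r,\varepsilon)$,

$$\begin{aligned}\mathbf E\big[1_{\Omega_0}\ell(\tau_n(\hat\theta_n-\theta))\big]&=\mathbf E\big[W_n\ell(\bar S_nZ_n)\big]+o(1)=\mathbf E\big[W_n\Psi(\bar S_n^2)\big]+o(1)\\&\le\mathbf E\big[W_n\Psi(R_n)\big]+o(1)=\mathbf E\big[1_{\Omega_0}\Psi(R_n)\big]+o(1).\end{aligned}$$

By Lemma 3.4, the last expectation tends to $\mathbf E[1_{\Omega_0}\Psi(R)]$. □

**Theorem 5.4.** *Let $H\le\frac12$ and $\beta>0$. There is $c>0$ such that*

$$\liminf_n\ \inf_{\tilde\theta}\ \sup_{r\in\Sigma,\ \varepsilon\in\mathcal E_n}\mathbf P\big(|\tilde\theta-\theta|\ge c\,\delta_n\,\big|\,\Omega_0\big)>0 .$$

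*Proof.* Since $\ell(x)\le c^2+\ell_01_{\{|x|\ge c\}}$, Proposition 5.2 gives the claim with $\tau_n^{-1}$ in place of $\delta_n$.

For the other term of $\delta_n$ we use the two-point method [19]. Take independent standard normal errors and $h=n^{-1/(2\beta+1)}$. Let $r_0=0$ and $r_1=\eta h^\beta\omega((\cdot-b)/h)$, where $\omega\in C_c^\infty(-1,1)$ and $\omega(0)=1$. For small $\eta$ both functions lie in $\Sigma$, and their values of $\theta$ differ by $\eta h^\beta$. The Kullback–Leibler divergence between the two laws of $(B,Y)$ is

$$\frac12\sum_j\mathbf Er_1(X_j)^2\le C\eta^2h^{2\beta+1}\sum_j(n/j)^H\le C\eta^2 .$$

By Pinsker's inequality, their total variation distance is at most $\mathbf P(\Omega_0)/2$ when $\eta$ is small. Under one of the two laws, therefore, $\mathbf P(|\tilde\theta-\theta|\ge\eta h^\beta/2\mid\Omega_0)\ge\frac14$. □

### 5.3. The case $H>\frac12$

Here one fixed error process suffices. The argument is the equivalence of Gaussian measures, which is used for linear slopes in [4].

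**Theorem 5.5.** *Let $H>\frac12$. There is a continuous centered stationary Gaussian process $\xi$ of variance one, independent of $B$, with the following property. Let $\varepsilon_j=\xi_{j/n}$, let $r_1$ be Lipschitz with $r_1(a)\ne r_1(b)$, and let $\Omega_1\in\sigma(B)$ have positive probability. Then no sequence of estimators of $\theta$ is consistent on $\Omega_1$ under both $r=0$ and $r=r_1$.*

*Proof.* Fix $s\in(\frac12,H)$, and let $\xi$ have spectral density proportional to $(1+x^2)^{-s}$ on $\mathbb R$. Its Cameron–Martin space on $[0,1]$ is the Sobolev space $W^{s,2}[0,1]$, which contains every function that is Hölder of some order greater than $s$. Almost surely, $r_1(B)$ is such a function. Conditioning on $B$, we see that the laws of $(B,r_1(B)+\xi)$ and $(B,\xi)$ are equivalent. A sequence of estimators that tends to 0 in probability on $\Omega_1$ under $r=0$ therefore does so under $r=r_1$ as well. □

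## 6. Errors that Depend on the Past of the Regressor

Let $\mathcal E_n^*$ be the class of error vectors such that, for every $j$:

- $(\varepsilon_1,\dots,\varepsilon_j)$ is conditionally independent of $X_j$ given $X_1,\dots,X_{j-1}$;
- $\mathbf E[\varepsilon_j^2\mid X_1,\dots,X_{j-1}]\le1$.

This class contains $\mathcal E_n$. It also allows $\varepsilon_j$ to be any function of the earlier regressors with values in $[-1,1]$.

**Theorem 6.1.** *If $H<\frac12$, there is an estimator $\check\theta_n$ such that $\check\theta_n-\theta=O_P(\delta_n)$ on $\Omega_0$, uniformly over $\Sigma\times\mathcal E_n^*$, and this rate is optimal. If $H=\frac12$, no estimator is consistent on $\Omega_0$ uniformly over $\Sigma\times\mathcal E_n^*$.*

*Proof.* Let $H<\frac12$, and keep $h$ and $\chi$ from Section 3. Let $\nu_j$ be the conditional density of $X_j$ given $X_1,\dots,X_{j-1}$. It is also the conditional density given $\mathcal F_{j-1}=\sigma(X_1,\dots,X_{j-1},\varepsilon_1,\dots,\varepsilon_j)$. It is normal, with variance at most $n^{-2H}$. By (2.1) and Parseval's identity, the variance is at least $n^{-2H}\min f$.

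Put $\Lambda_j=n^{-1}\sum_{l\le j}\nu_l$. The Fourier transform of $\Lambda_n$ is bounded by $\exp(-cn^{-2H}u^2)$. It differs from $n^{-1}\sum_je^{iuX_j}$ by a martingale sum of $L^2$ norm at most $n^{-1/2}$. The first part of the proof of Lemma 3.3 therefore gives $\mathbf E\|\Lambda_n-L\|_\infty\to0$.

Fix a smooth function $\Theta$ with $\Theta(0)=0$ and $\Theta=1$ on $[1,\infty)$. For an integer $k\ge1$, define inverse probability weighted sums in the manner of [9]:

$$\chi_j=\chi\cdot\big[\Theta(k\Lambda_j)-\Theta(k\Lambda_{j-1})\big],\qquad\check\theta^{(k)}=-\sum_{j=1}^n\frac{\chi_j'(X_j)}{\nu_j(X_j)}Y_j .$$

Let $k_n$ be the smallest $k$ such that $k\Lambda_n\ge1$ on $[a-h,b+h]$, and put $\check\theta_n=\check\theta^{(k_n)}$. Then $k_n=O_P(1)$.

Fix $k$. Since $\int\chi_j'=0$, the $j$th term of $\check\theta^{(k)}$ has conditional mean $-\int\chi_j'r$ given $\mathcal F_{j-1}$. When $k_n=k$ we have $\sum_j\chi_j=\chi$, so these means add up to $\theta_h$. By (3.5) and the tightness of $k_n$, it suffices to show that the sum of the centered terms is $O_P(\delta_n)$ for each fixed $k$.

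The conditional variance of the $j$th term is at most $2(A^2+\varepsilon_j^2)\alpha_j$, where $\alpha_j=\int\chi_j'^2/\nu_j$ is a function of $X_1,\dots,X_{j-1}$. Differentiation gives

$$|\chi_j'|\le\frac{C_k}n\big(|\chi'|\nu_j+|\nu_j'|+|\Lambda_{j-1}'|\nu_j\big).$$

The bounds on the variance of $\nu_j$ give $\int\nu_j'^2/\nu_j\le Cn^{2H}$ and $|\nu_j'|\le Cn^H\nu_j*p_{n^{-H}}$. The latter implies $\|\Lambda_j'\|_\infty\le Cn^H\|\Lambda_n\|_\infty$. Hence

$$\sum_j\alpha_j\le\frac{C_k}n\Big(\frac{\|\Lambda_n\|_\infty}h+n^{2H}\big(1+\|\Lambda_n\|_\infty^2\big)\Big)=O_P(\delta_n^2).$$

Keep only the centered terms for which $\alpha_1+\dots+\alpha_j\le x\delta_n^2$. They are martingale differences. By the conditional moment bound on $\varepsilon_j$, their sum has second moment at most $2(A^2+1)x\delta_n^2$. For large $x$, the probability that $\Omega_0$ occurs and some term is removed is small. This proves the upper bound. Optimality follows from Theorem 5.4.

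Now let $H=\frac12$. Take a smooth $r_1\in\Sigma$ with $|r_1|\le\frac12$, $\|r_1'\|_\infty\le\eta$ and $r_1(a)\ne r_1(b)$. Let the $\xi_j$ be independent $N(0,\frac12)$ variables, independent of $B$. Compare the two models

$$r=0,\quad\varepsilon_j=\xi_j\qquad\text{and}\qquad r=r_1,\quad\varepsilon_j=\xi_j-r_1(X_{j-1}).$$

Both error vectors belong to $\mathcal E_n^*$. The Kullback–Leibler divergence between the two laws of $(B,Y)$ is

$$\sum_j\mathbf E\big(r_1(X_j)-r_1(X_{j-1})\big)^2\le\eta^2$$

for every $n$, while the two values of $\theta$ are distinct and do not depend on $n$. For small $\eta$, the two-point argument in the proof of Theorem 5.4 rules out uniform consistency. □

**Remark 6.2.** Our estimators use the value of $H$ and, for $H<\frac12$, the value of $\beta$. We have not treated adaptation to these parameters. For $H\le\frac1{4\beta+2}$, and for the class $\mathcal E_n^*$, we have determined the rate but not the constant.
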